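\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{clam}[thm]{Claim}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mint}{\mathsf{Mint}}
\newcommand{\Chk}{\mathsf{Check}}

\begin{document}
\title{Efficient Rounds, Exponential Training: A No-Cloning Barrier for Quantum Adversarial Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum generative adversarial learning is a zero-sum game whose strategies are $N$-qubit states. The case for its efficiency has two parts: no-regret learning reaches equilibrium in few rounds, and each round can be carried out by a small circuit. If either player is classical, these two facts give a polynomial-time training algorithm. We prove that they do not when both players are quantum. We construct an oracle game in which matrix multiplicative weights converges in $\mathcal{O}(N)$ rounds and every update takes polynomial time, yet every algorithm needs $\Omega(\sqrt{2^N/N})$ queries to approximate the equilibrium or its value. This is the cost of unstructured search. More generally, $T$ rounds that each consume $q$ copies of earlier strategies can cost $q^{\Omega(T)}$, so naive unrolling is essentially optimal. A superpolynomial separation also holds relative to a classical oracle, and with no oracle at all, assuming post-quantum obfuscation and learning with errors.
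\end{abstract}

\section{Introduction}
No-regret learning turns the minimax theorem into an algorithm. When two learners with small regret play a zero-sum game, their average strategies approach an equilibrium \cite{FS}. This remains efficient when the strategies are distributions over exponentially many actions, as long as each learner can sample its next move from samples of its opponent's earlier moves. The principle underlies boosting, sublinear game solvers \cite{GK} and the uniform min-max theorem of cryptography \cite{VZ}.

Quantum generative adversarial learning (QuGAL), introduced by Lloyd and Weedbrook \cite{LW}, lets both the generator and the discriminator be quantum. Du, Hsieh and Tao \cite{DHT} proposed to obtain an exponential advantage for QuGAL from the same principle. In their quantum multiplicative matrix weight algorithm (QMMW), each player prepares a Gibbs state from the earlier states of the other, and no strategy is ever written down classically. They state a cost of $\mathcal{O}(N^3T^4)$ for $T$ rounds on $N$ qubits. They also propose to test properties of a state by constraining the generator, provided that the constrained update is efficient and has no regret.

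The cost analysis in \cite{DHT} adds up the calls that each round makes to the samplers of earlier rounds. Each of those calls runs a circuit of the same kind, so the costs actually multiply. A classical learner avoids this by storing its samples and reading them again. Is there a quantum substitute?

There are reasons to expect one. Regret bounds tolerate errors in every round, so the instability that makes nonlinear dynamics hard to simulate plays no role. Moreover, gentle measurement and rewinding often allow a state to be reused. We show that nevertheless no substitute exists. Our results are as follows.
\begin{itemize}
\item We give an oracle game in which the Gibbs response to \emph{every} strategy can be prepared in polynomial time from copies of that strategy. Multiplicative weights converges in $\mathcal{O}(N)$ rounds. Still, every algorithm needs $\Omega(\sqrt{2^N/N})$ queries to reach constant accuracy (Theorem~\ref{thm:main}).
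\item The same bound holds, at accuracy of order $1/N$, for the loss function of \cite{DHT} with a generator constraint that meets both of their requirements (Corollary~\ref{cor:swap}).
\item Unrolling $T$ rounds that use $q$ copies each costs $(q+1)^{T-1}$. This is optimal up to the constant in the exponent (Theorem~\ref{thm:unroll}). With one classical player, $\mathcal{O}(qT^2)$ suffices (Proposition~\ref{prop:classical}).
\item The barrier does not depend on quantum oracles. Under cryptographic assumptions it holds for games and learners given as explicit circuits. It also holds unconditionally relative to a classical oracle (Theorem~\ref{thm:crypto}).
\end{itemize}

\subsection{Related Works}
Matrix multiplicative weights was applied to quantum zero-sum games by Jain and Watrous \cite{JW}. Later work improved the number of rounds and treated other no-regret dynamics \cite{Vas,Lin,Su}, with strategies stored as matrices. In quantum solvers for semidefinite programs and matrix games \cite{Bra,vAG1,vAG2}, and in the quantum min-max theorem of \cite{CCLVW}, one player has a classical description. Hazan and Koren \cite{HK} showed that classical games can be hard given only best-response oracles. We grant the players much more, namely efficient no-regret learners, which make every classical game easy.

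Costs exponential in the number of iterations are familiar from nonlinear quantum algorithms \cite{LO,Reb} and from quantum dynamic programming \cite{Son}. The lower bounds we know for such tasks, for example \cite{Liu}, use dynamics that pull nearby states apart. Ours use a conservation law. The closest earlier result is the complexity-theoretic no-cloning theorem \cite{Aar,AC}, which concerns a single state and its verifier. Our cryptographic construction draws on signature chains \cite{AGKZ}, punctured programs \cite{SW}, and the idea of evaluating a hidden predicate under encryption \cite{BBKLP}.

Section~\ref{sec:model} defines the training problem. Section~\ref{sec:mmw} treats multiplicative weights. Section~\ref{sec:race} treats general learners and removes the quantum oracle. Section~\ref{sec:concl} concludes. The proofs are in the supplemental materials (SM).

\section{Quantum adversarial learning and its training cost}\label{sec:model}
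A game is an observable $0\preceq H\preceq\mathbb{I}$ on two $N$-qubit registers, with loss $\Ls(\sigma,\tau)=\Tr[H(\sigma\otimes\tau)]$. The generator chooses the state $\sigma$ and maximizes $\Ls$. The discriminator chooses $\tau$ and minimizes it. In QuGAL, $\sigma$ is the input of a fixed generating channel, $\tau$ programs a test, and $\Ls$ is the classification error of that test. The value is $v=\max_\sigma\min_\tau\Ls(\sigma,\tau)$. We call $\sigma$ \emph{$\epsilon$-optimal} if $\min_\tau\Ls(\sigma,\tau)\ge v-\epsilon$.

\begin{definition}
A \emph{$q$-copy learner} for the generator is a list of circuits $\Lambda_1,\dots,\Lambda_T$. Against states $\tau_1,\dots,\tau_T$ it plays
$$\sigma_s=\Lambda_s(\tau_1^{\otimes q}\otimes\dots\otimes\tau_{s-1}^{\otimes q}).$$
It has \emph{regret} $R$ if $\sum_s\Ls(\sigma,\tau_s)-\sum_s\Ls(\sigma_s,\tau_s)\le R$ for every $\sigma$ and every sequence $\tau_1,\dots,\tau_T$. Learners for the discriminator are defined symmetrically.
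\end{definition}

The circuits may use the oracle or the data state of the game, if there is one. Copies are a weaker resource than the purifying unitaries used in \cite{DHT}, so our learners also work in that model.

A \emph{trainer} is any quantum algorithm that outputs a generator strategy. It knows the circuits for the loss and for both learners, and it has the same oracle and data. It may run these circuits coherently or backwards, or ignore them.

If both learners have regret $R$, the average generator strategy in self-play is $2R/T$-optimal. One copy of it can be made by unrolling the recursion, with at most $(q+1)^{T-1}$ runs of the learners. The standard sampling argument does far better when one player is classical.

\begin{prop}\label{prop:classical}
Suppose that both learners have regret $R$, and that one of them always outputs a state diagonal in the computational basis. Then $\mathcal{O}(qT^2)$ runs of the learners produce a $2R/T$-optimal strategy.
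\end{prop}
The proof is in SM (A).

\section{Lower bounds for quantum multiplicative matrix weight}\label{sec:mmw}
The \emph{Gibbs responses} of the two players at inverse temperature $\beta\ge0$ are the states
$$G_\beta(\tau)\propto e^{\beta\Tr_2[H(\mathbb{I}\otimes\tau)]},\qquad G'_\beta(\sigma)\propto e^{-\beta\Tr_1[H(\sigma\otimes\mathbb{I})]}.$$
In round $s$, matrix multiplicative weights plays the Gibbs response to the opponent's average past strategy, with $\beta=\eta(s-1)$. For $\eta\le1$ its regret is at most $\eta T+N/\eta$ \cite{Kale}. An error $\delta$ in trace distance per round adds at most $\delta T$. Hence $\mathcal{O}(N)$ rounds give any constant accuracy.

\begin{thm}\label{thm:main}
Let $n\ge4$ and $N=n+\lceil\log_2(n+1)\rceil$. There is a distribution over self-inverse unitary oracles, with a uniformly random hidden bit $b$, and an associated game on $N$ qubits per player, with the following properties.
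\begin{enumerate}
\item[(a)] The loss can be measured with $\mathcal{O}(1)$ queries. If $b=1$ then $v=1/2$, and if $b=0$ then $v\le3/8$.
\item[(b)] For all $\beta$ and $\delta$, oracle circuits of size $\poly(N,\beta,1/\delta)$ prepare either Gibbs response to trace distance $\delta$ from copies of an arbitrary opposing strategy. The same circuits work for all the oracles.
\item[(c)] Every algorithm that guesses $b$ with probability $2/3$, or outputs a $1/16$-optimal generator strategy, makes $\Omega(\sqrt{2^N/N})$ queries.
\end{enumerate}
\end{thm}

The oracle is an \emph{exchange ladder}, which trades $r\ge2$ copies of one hidden state for one copy of the next. Put $D=2^n$ and $\ket{\psi_0}=\ket{0^n}$, and draw $\psi_1,\dots,\psi_L$ independently and uniformly from the unit sphere of $\mathbb{C}^D$. For $1\le t\le L$ define
\begin{gather*}
e_t=\ket{0}\ket{\psi_{t-1}}^{\otimes r},\qquad f_t=\ket{1}\ket{\psi_t}\ket{0^n}^{\otimes(r-1)},\\
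X_t=\mathbb{I}-(e_t-f_t)(e_t-f_t)^\dagger,\qquad Z_b=\mathbb{I}-2b\ket{\psi_L}\bra{\psi_L}.
\end{gather*}
Thus $X_t$ swaps $e_t$ and $f_t$ and fixes their orthogonal complement. The oracle $O_b$ applies one of $\mathbb{I},X_1,\dots,X_L,Z_b$, selected by a quantum control register.

With this oracle one can merge $r$ copies of $\psi_{t-1}$ into $\psi_t$, split $\psi_t$ again, and read $b$ from a copy of $\psi_L$ without damaging it. One can also measure the projector onto $\psi_t$: adjoin the flag $\ket1$ and zeros, apply $X_t$, measure the flag, and apply $X_t$ again. Even with all these operations, the exchange rate cannot be improved.

\begin{thm}\label{thm:ladder}
An algorithm with $Q<r^{L-1}$ queries distinguishes $b=0$ from $b=1$ with advantage at most $16rQ/\sqrt D$. For either $b$, its output has expected squared overlap at most $(4rQ+1)^2/D$ with $\psi_L$.
\end{thm}

The proof, in SM (B), views the state of the algorithm as a function of $\psi_1,\dots,\psi_L$. This function stays close to a holomorphic polynomial. If $\psi_t$ has weight $r^{t-1}$, each query raises the weighted degree by at most one. So $\psi_L$ cannot appear before query $r^{L-1}$.

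A strategy register consists of a label and $n$ qubits. Its \emph{level} is the outcome of the measurement
\begin{equation}\label{eq:level}
P_\ell=\ket{\ell}\bra{\ell}\otimes\ket{\psi_\ell}\bra{\psi_\ell}\quad(0\le\ell\le L),\qquad P_\bot=\mathbb{I}-\sum_\ell P_\ell .
\end{equation}
Note that $\Tr P_\bot\ge D$. For Theorem~\ref{thm:main} we take $r=2$ and $L=n$. The referee measures the generator's level $\ell$ and the discriminator's level $k$, and scores $\bot$ as $0$. If $b=0$, it also scores the generator's level $L$ as $0$. The loss is
\begin{equation}\label{eq:loss}
\Ls(\ell,k)=\begin{cases}\dfrac12+\dfrac{L-\ell}{8L}&\text{if $\ell>k$ or $\ell=L$},\\[2mm] \dfrac14+\dfrac{k}{8L}&\text{otherwise.}\end{cases}
\end{equation}
This is a classification error with equal priors. The real sample is $\ket L$, the generated sample is $\ket\ell$, and test $k$ accepts $\ket\ell$ with probability $2\Ls(\ell,k)-1/2$. The terms with denominator $8L$ make each player prefer the lowest level that wins. A Gibbs response therefore climbs only a few rungs above the opponent, whose copies pay for the climb. The equilibrium lies at the top.

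Amplitude amplification finds $\psi_L$ with $\mathcal{O}(2^{n/2})$ queries. So (c) is tight for this game, and the learners save nothing over unstructured search.

The framework of \cite{DHT} uses the loss
\begin{equation}\label{eq:swap}
\Ls(\sigma,\tau)=\tfrac12+\tfrac12\Tr[\tau(\rho-\sigma)].
\end{equation}
It restricts $\sigma$ to a set $\mathcal K$ and decides whether $\rho\in\mathcal K$ by checking whether the loss converges to $1/2$. The ladder applies to it directly.

\begin{coro}\label{cor:swap}
For the oracles of Theorem~\ref{thm:main}, there are a known pure state $\rho$ and convex sets $\mathcal K_b$ with the following properties. If $b=1$, then $\rho\in\mathcal K_b$ and the game (\ref{eq:swap}) has value $1/2$. If $b=0$, it has value $1/2-1/(2n)$. Both players have learners of size $\poly(N,T)$ and regret $\mathcal{O}(\sqrt{NT})$, and the discriminator's is the QMMW update. Deciding whether $\rho\in\mathcal K_b$ takes $\Omega(\sqrt{2^N/N})$ queries.
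\end{coro}
Theorem~\ref{thm:main} and Corollary~\ref{cor:swap} are proved in SM (C).

\section{General learners and explicit games}\label{sec:race}
Any measurement with outcomes in $\{0,\dots,L\}$ defines an \emph{arms race}. The referee measures both strategies, and test $k$ accepts exactly the samples of level at least $k$. The real sample has level $L$, so
$$\Ls=\tfrac12\Pr[\ell\ge k].$$
In all our examples some state has level $L$ with certainty. Hence $v=1/2$, and $\min_\tau\Ls(\sigma,\tau)$ is half the probability that $\sigma$ has level $L$.

An \emph{upgrade circuit} for horizon $T$ takes $q$ copies of an arbitrary state and returns a number $\ell$ and a register. Let $t$ be the highest level that has probability at least $1/T$ in the input, or $0$ if there is none. We require that, except with probability $1/T^2$, the register is found at level $\ell$ and $\ell\ge\min(t+1,L)$.

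\begin{lem}\label{lem:race}
An upgrade circuit gives both players of the arms race $q$-copy learners with regret $L+1$. Each round runs it at most $T$ times.
\end{lem}

\begin{thm}\label{thm:unroll}
Let $T\ge60$ and $q\ge64T^2$. There is an oracle game on $\mathcal{O}(T\log q)$ qubits whose players have $q$-copy learners of size $\poly(q)$ and regret $T/10$, but in which producing a $1/4$-optimal strategy takes $q^{\Omega(T)}$ queries.
\end{thm}
Both are proved in SM (D). We now replace the ladder by cryptography.

\begin{thm}\label{thm:crypto}
In each setting below there is a distribution over arms races on $\poly(\lambda)$ qubits, with a polynomial-size referee and value $1/2$, that has two properties. First, for every polynomial horizon $T$ and all large $\lambda$, both players have polynomial-size learners with regret $\lambda+1$. Second, the output $\sigma$ of every polynomial-time trainer has negligible $\E\min_\tau\Ls(\sigma,\tau)$.
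\begin{enumerate}
\item[(a)] There is no oracle. Learners and trainers receive a classical description of the game and copies of a data state. Both can be sampled efficiently using a secret key. We assume subexponentially secure indistinguishability obfuscation and one-way functions, and the hardness of learning with errors, all against nonuniform quantum adversaries.
\item[(b)] There is a classical oracle, drawn from a fixed distribution and queried in superposition. There is no data state and no assumption.
\end{enumerate}
\end{thm}

The strategies are banknotes, each with a quantum token that can sign only one message. Two notes of level $t-1$ are exchanged for a note of level $t$ by having both sign its name. A note of level $L$ then stands for a tree of $2^{L-1}$ spent notes. Since the note has only $\poly(\lambda)$ bits, a security reduction cannot read this tree. For (a), we count the leaves under encryption instead. The proofs are in SM (E)--(G).

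\section{Conclusion}\label{sec:concl}
Fast convergence and efficient rounds do not imply efficient training when both players are quantum. The obstruction is that a learner may consume its opponent's states, and in general no reorganization of the computation recovers them. An efficient algorithm for fully quantum adversarial learning must therefore use more of the game than its convex-concave structure. One classical player is enough.

Our games are worst-case constructions. They do not show that the unconstrained loss (\ref{eq:swap}), or the particular constraint of separability, is hard. We also leave open whether the quantum data in Theorem~\ref{thm:crypto}(a) can be removed without introducing an oracle.

\section*{Supplemental Materials}

\subsection*{SM (A) Proof of Proposition \ref{prop:classical}}
By symmetry, let the discriminator be classical. We record strings $y_1,\dots,y_T$, viewed as basis states. Given $y_1,\dots,y_{s-1}$, let $\sigma_s$ be the generator's response to them. A fresh copy of $\sigma_s$ costs one run. Let $\tau_s$ be the discriminator's response to $\sigma_1,\dots,\sigma_{s-1}$, and obtain $y_s$ by measuring it. This takes $\mathcal{O}(qT^2)$ runs in total. For every recorded sequence and all $\sigma,\tau$,
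$$\sum_s\Ls(\sigma,y_s)-R\le\sum_s\Ls(\sigma_s,y_s),\qquad \sum_s\Ls(\sigma_s,\tau_s)\le\sum_s\Ls(\sigma_s,\tau)+R.$$
Conditioning on the past gives $\E\Ls(\sigma_s,y_s)=\E\Ls(\sigma_s,\tau_s)$. So the expected time averages $\bar\sigma$ and $\bar y$ satisfy $\Ls(\sigma,\bar y)-\Ls(\bar\sigma,\tau)\le2R/T$ for all $\sigma,\tau$. The trainer outputs $\sigma_s$ for a uniform $s$.\qed

\subsection*{SM (B) Proof of Theorem \ref{thm:ladder}}
We consider vector-valued functions of $(\psi_1,\dots,\psi_L)$, with norm $\|\phi\|^2=\E\|\phi(\psi_1,\dots,\psi_L)\|^2$. A polynomial is \emph{holomorphic} if it contains no conjugated coordinate. Let $\Pi$ be the orthogonal projection onto the closed span of the holomorphic polynomials. Multiplying by a ket $\ket{\psi_t}$ preserves this space. A standard computation with Toeplitz operators on the sphere shows that a bra almost preserves it, whatever the degree.

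\begin{clam}\label{clm:bra}
Let $B$ apply $\bra{\psi_t}$ to an $n$-qubit register. Then $\|(1-\Pi)B\Pi\|\le D^{-1/2}$.
\end{clam}
\begin{proof}
The case $t=0$ is trivial. Otherwise only the variable $z=\psi_t$ matters. Write $\phi=\sum_i\ket i\phi_i$, so that $B\phi=\sum_i\bar z_i\phi_i$. Parts of $\phi$ with different degrees in $z$ transform differently under $z\mapsto e^{i\theta}z$, and so their images are orthogonal. We may therefore assume that $\phi$ is homogeneous of degree $p$.

The monomials are orthogonal, with $\E|z^\alpha|^2=\alpha!\,(D-1)!/(D-1+|\alpha|)!$. In the basis of normalized monomials, multiplication by $z_i$ on degree $p$ is thus $a_i^\dagger/\sqrt{D+p}$, where $a_i^\dagger$ is the bosonic creation operator. Using $a_ja_i^\dagger=\delta_{ij}+a_i^\dagger a_j$, we get
$$\|B\phi\|^2=\sum_{i,j}\langle z_j\phi_i,z_i\phi_j\rangle=\frac{\|\phi\|^2+\|\sum_ia_i\phi_i\|^2}{D+p}.$$
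Taking the adjoint of multiplication by $z_i$ gives $\Pi B\phi=\sum_ia_i\phi_i/\sqrt{D+p-1}$. Hence $\|B\phi\|^2-\|\Pi B\phi\|^2\le\|\phi\|^2/(D+p)$.
\end{proof}

Each bra is a contraction, so $\|(1-\Pi)e_t^\dagger\Pi\|\le r/\sqrt D$ and $\|(1-\Pi)f_t^\dagger\Pi\|\le1/\sqrt D$. Multiplication by $e_t-f_t$ has norm $\sqrt2$ and preserves the range of $\Pi$. Since $O_0$ is block diagonal in its control register,
\begin{equation}\label{eq:leak}
\|(1-\Pi)O_0\Pi\|\le\sqrt2\,(r+1)/\sqrt D.
\end{equation}

Defer all measurements. The states of the algorithm are $\Phi^b_i=U_iO_b\Phi^b_{i-1}$, with fixed unitaries $U_i$ and a fixed initial state $\Phi_0$. Define an ideal run by $\phi_0=\Phi_0$ and $\phi_i=U_i\Pi O_0\phi_{i-1}$. It does not depend on $b$, and $\|\phi_i\|\le1$.

Say that a function has \emph{charge} $c$ if the substitution $\psi_t\mapsto e^{i\theta r^{t-1}}\psi_t$, for all $t\ge1$, multiplies it by $e^{ic\theta}$. For $t\ge2$, both $e_t$ and $f_t$ have charge $r^{t-1}$, so the entries of $X_t$ have charge $0$. The entries of $X_1$ are sums of terms of charge $-1$, $0$ or $1$. The maps $\Pi$ and $U_i$ preserve charge. Hence $\phi_i$ is a sum of holomorphic monomials of charge at most $i$. A holomorphic monomial that involves $\psi_L$ has charge at least $r^{L-1}>Q$. So no $\phi_i$ with $i\le Q$ depends on $\psi_L$.

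Averaging over $\psi_L$ now gives $\|(O_b-O_0)\phi_i\|\le2/\sqrt D$. With (\ref{eq:leak}),
$$\|\Phi^b_i-\phi_i\|\le\|\Phi^b_{i-1}-\phi_{i-1}\|+\frac{2+\sqrt2(r+1)}{\sqrt D},$$
and therefore $\|\Phi_Q^b-\phi_Q\|\le4rQ/\sqrt D$. The two final states are within $8rQ/\sqrt D$ of each other, which gives the first assertion. Projecting a register of $\phi_Q$ onto $\psi_L$ leaves norm at most $1/\sqrt D$, which gives the second.\qed

\subsection*{SM (C) Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:swap}}
Here $r=2$ and $L=n$. All distributions are on the outcomes $\{\bot,0,\dots,L\}$ of (\ref{eq:level}).

\begin{lem}\label{lem:round}
For $b\in\{0,1\}$, let $p\mapsto w^b(p)$ be an efficiently computable map between distributions that is $\beta$-Lipschitz in $\ell_1$. Suppose that whenever $p$ vanishes on all levels above some $t<L$, the distributions $w^0(p)$ and $w^1(p)$ are proportional outside the outcome $L$, and
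\begin{equation}\label{eq:tail}
w^b_\ell(p)\le e^{-(\ell-t-1)/16}\qquad\text{for all }\ell>t.
\end{equation}
Then an oracle circuit of size $\poly(n,\beta,1/\delta)$ does the following up to error $\delta$. Given copies of a state with outcome distribution $p$, it returns $\ell\sim w^b(p)$, the state $P_\ell/\Tr P_\ell$, and, if $\ell=L$, the bit $b$.
\end{lem}
\begin{proof}
Put $J=\lceil16\ln(100/\delta)\rceil$ and $K=2^{J+1}=\poly(1/\delta)$. Measure $M$ copies. Let $t$ be the highest level seen at least $K$ times, or $0$ if there is none. We now hold $K$ exact copies of $\psi_t$, as $\psi_0$ is free. Let $\tilde p$ be the empirical distribution after the outcomes above $t$ are changed to $\bot$. Then
$$\E\|\tilde p-p\|_1\le\sqrt{(L+2)/M}+2LK/M.$$
A polynomial $M$ makes $\beta$ times this quantity at most $\delta/4$.

Merge the copies into $\psi_{t'}$, where $t'=\min(L,t+J+1)$. If $t'=L$, read $b$ and draw $\ell$ from $w^b(\tilde p)$. Otherwise draw $\ell$ from $w^0(\tilde p)$. By proportionality and (\ref{eq:tail}), this is within $e^{-J/16}$ of $w^b(\tilde p)$ in total variation.

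Declare failure if $\ell>t'$. This has probability at most $\sum_{j>J}e^{-j/16}\le16e^{-J/16}$. If $0\le\ell\le t'$, split $\psi_{t'}$ down to $\psi_\ell$. If $\ell=\bot$, measure maximally mixed states until $\bot$ occurs, allowing $\mathcal{O}(\log(1/\delta))$ attempts. The errors sum to at most $\delta$.
\end{proof}

We use the following fact to check the Lipschitz condition. If $w_\ell\propto\pi_\ell e^{g_\ell}$, then changing $g$ by $\Delta$ changes $w$ by at most $\|\Delta\|_\infty$ in $\ell_1$. Indeed, the derivative in direction $\Delta$ has $\ell_1$ norm $\E_w|\Delta-\E_w\Delta|\le\|\Delta\|_\infty$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The referee needs two level measurements and at most one query to read $b$. If $b=1$, the generator strategy $P_L$ always has loss $1/2$. Against the discriminator strategy $P_L$, the scored level $L$ has loss $1/2$ and every other level has loss $3/8$. This gives both claims about $v$.

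(b) Let $p$ be the opponent's outcome distribution. Let $g_\ell$ be the expected loss of outcome $\ell$ for the generator, and minus the expected loss for the discriminator. The Gibbs response is $\sum_\ell w_\ell P_\ell/\Tr P_\ell$, with $w_\ell\propto e^{\beta g_\ell}\Tr P_\ell$. We verify the hypotheses of Lemma~\ref{lem:round}.

Suppose that $p$ vanishes above $t<L$. Then $b$ affects at most $g_L$, which gives proportionality. By (\ref{eq:loss}), both players have $g_\ell\le g_{t+1}-(\ell-t-1)/(8L)$ for $\ell>t$. If $\beta\ge n/2$, this implies (\ref{eq:tail}), because $w_{t+1}\le1$. If $\beta<n/2$, comparison with the outcome $\bot$ gives $w_\ell\le e^{\beta}/D\le e^{-n/16}$, which also implies (\ref{eq:tail}).

(c) If $b=1$, a $1/16$-optimal strategy has loss at least $7/16$ against $P_L$. So it has level $L$ with probability at least $1/2$. By Theorem~\ref{thm:ladder}, either task requires $Q\ge2^{n-1}$ or $Q=\Omega(2^{n/2})$. Finally, $2^N\le2(n+1)2^n$.
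\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:swap}]
Take $\rho=P_0$. Let $\omega_\ell=P_\ell$ for $1\le\ell\le L$, except that $\omega_L=\rho$ if $b=1$. Let $\mathcal K_b$ be the convex hull of these states. The value is $1/2-\frac12\min_{\sigma\in\mathcal K_b}\lambda_{\max}(\sigma-\rho)$. This equals $1/2$ if $b=1$, and $1/2-1/(2L)$ if $b=0$.

The generator plays $\sum_\ell w_\ell\omega_\ell$, with $w_\ell\propto2^{-\ell}e^{-\beta\Tr[\bar\tau\omega_\ell]}$ and $\bar\tau$ the opponent's past average. This is multiplicative weights with a prior whose entries are at least $2^{-L}$, so its regret is $\mathcal{O}(\sqrt{LT})$. Only the weight of $L$ depends on $b$ before normalization. If the opponent has no mass above $t$, then $w_\ell/w_{t+1}\le2^{-(\ell-t-1)}$ for $\ell>t$. Thus Lemma~\ref{lem:round} applies. The circuit outputs $\rho$ when $\ell=L$ and $b=1$, and it outputs $P_1$ on failure. Its output always lies in $\mathcal K_b$.

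Against an average $\bar\sigma=\sum_\ell p_\ell P_\ell\in\mathcal K_b$, the QMMW discriminator plays the state proportional to $e^{\beta(\bar\sigma-\rho)}$. This is again a mixture of the states $P_\ell/\Tr P_\ell$, and a level with $p_\ell=0$ has weight at most $1/D$. So Lemma~\ref{lem:round} applies here too. We take $\delta=1/T$ for both players. The lower bound is that of Theorem~\ref{thm:main}(c).
\end{proof}

\subsection*{SM (D) Proofs of Lemma \ref{lem:race} and Theorem \ref{thm:unroll}}
\begin{proof}[Proof of Lemma \ref{lem:race}]
The learner upgrades each past strategy of its opponent and plays the register with the largest reported level. Let $h_s$ be the highest level with probability at least $1/T$ in one of the opponent's first $s$ strategies, or $0$ if there is none.

Consider a round $s\ge2$ with $h_s=h_{s-1}$. The opponent exceeds $h_s$ with probability at most $L/T$. The learner falls below $\min(h_s+1,L)$ with probability at most $1/T$. If neither happens, the learner does as well as level $L$, which is a dominant strategy. There are at most $L+1$ other rounds. Since losses lie in $[0,1/2]$, the regret is at most $L+1$.
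\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unroll}]
Use the arms race of the measurement (\ref{eq:level}), scoring $\bot$ as $0$. Take $r=\lfloor\sqrt q\rfloor$ and $L=\lfloor T/20\rfloor$, and let $D$ be the least power of two that is at least $100r^{2L}$.

The upgrade circuit measures its $q$ copies and takes the highest level seen $r$ times, or level $0$. It merges once, unless that level is $L$. A level of probability at least $1/T$ has expected count at least $q/T\ge8r$. By the Chernoff bound, it is seen fewer than $r$ times with probability at most $e^{-q/(8T)}\le T^{-2}$. The regret is therefore at most $L+1\le T/10$.

A $1/4$-optimal strategy has level $L$ with probability at least $1/2$. With fewer than $r^{L-1}=q^{\Omega(T)}$ queries, Theorem~\ref{thm:ladder} bounds the average of this probability by $25r^{2L}/D\le1/4$.
\end{proof}

\subsection*{SM (E) The games and learners of Theorem \ref{thm:crypto}}
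Both constructions have $L=\lambda$ and share the following interface. A \emph{blank} consists of a classical \emph{label} and a quantum token. The label contains a \emph{name} and a verification key. The token can sign any one message, which then passes a deterministic classical verification except with negligible probability. A \emph{note} consists of a level $t$, a classical \emph{header} containing a label, a classical \emph{tag}, and a token.

There are public classical procedures $\Chk_t$ and $\Mint_t$. The first verifies the tag of a header. The second returns a header containing a given label, with a tag that passes $\Chk_t$. The procedure $\Mint_1$ needs only the label of a blank. For $t>1$, $\Mint_t$ also needs two headers and tags that pass $\Chk_{t-1}$, and signatures under their keys on $(\mathrm{name},u_0)$ and $(\mathrm{name},u_1)$ respectively. Here $\mathrm{name}$ belongs to the new label, and $u_0\ne u_1$ are $\lambda$-bit \emph{nonces}. The two headers may be equal.

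The level measurement reads $t$, the header and the tag, and runs $\Chk_t$. If $t<L$, it also draws a name distributed like that of a fresh blank, and a uniform nonce. It signs this pair with the token register and verifies the signature. The outcome is $t$ if all checks pass, and $0$ otherwise. Honest merging of exponentially many blanks shows that a state of level $L$ exists.

The upgrade circuit first mints a note of level $1$. It then makes $\mathcal{O}(T^2\log(2T))$ trials. Each trial takes a fresh blank and runs the level measurement on two copies of the input, using the name of this blank and independent nonces. If both outcomes equal some $t\in\{1,\dots,L-1\}$ and the nonces differ, it mints a note of level $t+1$ on the blank. If an outcome is $L$, it keeps that note. The circuit returns the highest note obtained.

Suppose that level $t$ has probability $p\ge1/T$. Given the name, the two outcomes are independent and identically distributed. By Jensen's inequality, a trial therefore succeeds at level $t$ with probability at least $p^2-2^{-\lambda}$. The new token is unused, so a minted note passes the level measurement except with negligible probability. Lemma~\ref{lem:race} now gives the learners.

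It remains to construct $\Mint$ and $\Chk$, and to show that no efficient trainer finds a header and tag that pass $\Chk_L$.

\subsection*{SM (F) Proof of Theorem \ref{thm:crypto}(a)}
We use the following known consequences of the assumptions.
\begin{itemize}
\item \emph{Signature tokens} \cite{BS,CLLZ}. Given an honestly generated verification key and one token, no efficient adversary produces valid signatures on two different messages. One token per bit handles messages of $2\lambda$ bits.
\item \emph{Digital signatures}, unforgeable under classical chosen-message attacks.
\item \emph{Leveled fully homomorphic encryption} \cite{BV}. It is semantically secure and has deterministic evaluation. With truncated noise it is perfectly correct. The decryption key, the decryption circuit and the length of an evaluated one-bit ciphertext do not grow with the depth bound.
\item \emph{A puncturable pseudorandom function} $F$ with $\kappa$-bit outputs and a \emph{length-doubling pseudorandom generator} $\mathsf{PRG}$; see \cite{SW}. A key punctured at $x$ evaluates $F$ everywhere else and leaves $F(x)$ pseudorandom. These two primitives and the obfuscator have distinguishing advantage at most $2^{-\kappa^\alpha}$, for some constant $\alpha>0$.
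\end{itemize}

\emph{Construction.} The data state is a random blank. Its label consists of a uniform $\lambda$-bit name, the key of a fresh token, and a signature on both under a master key. The master verification key is public, and a label is \emph{valid} if this signature verifies.

A \emph{chain} of length $t$ consists of valid labels $y_1,\dots,y_t$ and, for each $s<t$, a signature under the key of $y_s$ on $(\mathrm{name}(y_{s+1}),u_s)$. Let $I$ be an interval of names. A \emph{ledger} for $(I,t,y)$ consists of a count $c\in\{0,\dots,2^{t-1}\}$ and $\min(c,2)$ chains of length $t$. These chains start at names in $I$, end at $y$, and have distinct nonce sequences.

At level $1$, a label $y$ has the ledger with count $1$ and chain $(y)$ if its name lies in $I$, and the ledger with count $0$ otherwise. To \emph{merge} two ledgers, add their counts, extend their chains by the signatures and the label given to $\Mint_t$, and keep the first two chains. The result is a ledger, since $u_0\ne u_1$. Ledgers are padded to a fixed polynomial length.

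There are three independent \emph{slots} $j=1,2,3$. Slot $j$ has an interval $I_j$ and encryption keys $(pk^j_t,sk^j_t)$ for $1\le t\le L$. We publish each $pk^j_t$, with an encryption of $(I_j,sk^j_{t-1})$ under it, where $sk_0^j$ is empty. This hides $I_j$: by semantic security, the plaintexts can be replaced by zeros in the order $t=L,\dots,1$. In the actual game all three intervals are empty. Other choices occur only in the proof.

A header of level $t$ is a label with one ciphertext for each slot. The procedure $\Mint_t$ checks that the new label is valid and makes the checks of SM (E). In each slot it then evaluates, under $pk^j_t$, the function that decrypts the two incoming ciphertexts and merges their ledgers. For $t=1$ it evaluates the initial ledger instead. It returns the resulting header $x$ and the tag $F_{K_t}(x)$. The procedure $\Chk_t(x,z)$ accepts if $\mathsf{PRG}(z)=\mathsf{PRG}(F_{K_t}(x))$. The keys $K_t$ are independent. We publish an obfuscation of a single program containing all these procedures, padded to the size of the programs below.

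Headers contain no tags, so their length $h$ is fixed before $\kappa$. We choose $\kappa=\poly(\lambda)$ with $\kappa^\alpha\ge h+\lambda$.

\emph{Soundness of the tags.} Call a header of level $t$ with label $y$ \emph{good} if each slot $j$ decrypts to a ledger for $(I_j,t,y)$ and the counts $c_1,c_2,c_3$ obey these rules:
\begin{enumerate}
\item[(i)] if $I_j=I_{j'}$, then $c_j=c_{j'}$;
\item[(ii)] if $I_1$ is the disjoint union of $I_2$ and $I_3$, then $c_1=c_2+c_3$;
\item[(iii)] if $I_1$ contains all names, then $c_1=2^{t-1}$.
\end{enumerate}
Other headers are \emph{bad}. Goodness can be tested efficiently from the intervals and the decryption keys. Every output of $\Mint_1$ is good, and $\Mint_t$ maps good headers to good headers.

\begin{clam}\label{clm:sound}
For any intervals, an efficient trainer outputs a bad header that passes $\Chk_L$ with negligible probability.
\end{clam}
\begin{proof}
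Fix the encryption keys. Let $\mathcal P_t$ be the program in which $\Chk_1,\dots,\Chk_t$ also reject bad headers, including when they are called by $\Mint$. In $\mathcal P_{t-1}$, the procedure $\Mint_t$ evaluates $F_{K_t}$ only on good headers.

We pass from $\mathcal P_{t-1}$ to $\mathcal P_t$ through programs in which $\Chk_t$ rejects the bad headers below a threshold $x$. Moving the threshold past a good $x$ does not change the function. For a bad $x$, first puncture $K_t$ at $x$ and hardwire $\mathsf{PRG}(F_{K_t}(x))$ into $\Chk_t$, which does not change the function either. Then replace $F_{K_t}(x)$ by a uniform string, and next replace the hardwired value by a uniform $2\kappa$-bit string. Except with probability $2^{-\kappa}$, this string is outside the range of $\mathsf{PRG}$. The program then computes the same function as the unpunctured program with the next threshold.

The total advantage over all steps is $\mathcal{O}(L2^h2^{-\kappa^\alpha})$, which is negligible. The event in the claim can be tested efficiently using the decryption keys, and it is impossible for $\mathcal P_L$.
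\end{proof}

\emph{Counting.} Suppose that a trainer uses $m=\poly(\lambda)$ blanks and passes $\Chk_L$ with probability $\epsilon$. The names of the blanks are distinct except with negligible probability. By averaging, fix distinct names for which the success probability $\epsilon'$ is at least $\epsilon$ minus a negligible amount. We write $\approx$ for equality up to a negligible error. Because security is nonuniform, one negligible bound covers all choices of intervals.

Let $\mu_j(I_1,I_2,I_3)$ be the expectation of the following number in $[0,1]$. It is $c_j/2^{L-1}$ if the trainer succeeds and slot $j$ of its header decrypts to a count $c_j\le2^{L-1}$, and it is $0$ otherwise. Computing this number needs only the secret key of slot $j$. Changing the other two intervals therefore changes $\mu_j$ negligibly. Likewise, the success probability is $\approx\epsilon'$ for all intervals.

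Put $\mu(I)=\mu_1(I,I,I)$. By Claim~\ref{clm:sound} and rule (i),
$$\mu_j(I_1,I_2,I_3)\approx\mu_j(I_j,I_j,I_j)\approx\mu(I_j).$$
Rule (ii) then gives $\mu(I\cup I')\approx\mu(I)+\mu(I')$ for adjacent disjoint intervals. Rule (iii) gives $\mu(\{0,1\}^\lambda)\approx\epsilon'$. Partition the names into the $m$ issued names and at most $m+1$ gaps. Then $\epsilon'\approx\sum_I\mu(I)$, where the sum is over the parts.

If $I$ is a gap, a good header with a positive count contains a valid label that was never issued. This is a forgery of the master signature, so $\mu(I)\approx0$.

If $I$ is a single name, a good header with count at least $2$ contains two chains that start at this name and have different nonce sequences. Consider the first position where their signed messages differ. The two signers there have the same name. Unless a master signature was forged, both carry the key of the same issued token, and that token has signed two different messages. A reduction that generates the encryption keys and guesses which of the $m$ tokens this is would break its security. So $\mu(I)$ is at most $2^{-(L-1)}$ plus a negligible amount.

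Hence $\epsilon$ is at most $m2^{-(L-1)}$ plus a negligible amount. Since $L=\lambda$, it is negligible.\qed

\subsection*{SM (G) Proof of Theorem \ref{thm:crypto}(b)}
Shmueli and Zhandry \cite{SZ} constructed \emph{one-shot signatures} relative to a classical oracle. Anyone can generate a verification key and a token. No algorithm with polynomially many queries can output a key with valid signatures on two different messages, except with negligible probability. Hashing with a random oracle extends the scheme to messages of any polynomial length.

A blank is a fresh key $vk$ and its token, and its name is $vk$. Let $A$ and $M$ be independent random functions with $\lambda$-bit outputs. A header is $x=(t,vk,a)$ with $a\in\{0,1\}^\lambda$, and its tag is $M(x)$. For $t>1$, let $w$ denote the two headers, tags, nonces and signatures required in SM (E). The oracle $\Mint_t(x,w)$ returns $M(x)$ if $x$ has level $t$, $w$ passes those checks, and $A(vk,w)=a$. The oracle $\Mint_1$ tags every header of level $1$. Algorithms may query the signature oracle, $A$, $\Mint$ and $\Chk$. Consider a trainer with $Q=\poly(\lambda)$ queries.

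We simulate $A$ and $M$ by a compressed oracle \cite{Zha}. Each input has a cell with values in $\{0,1\}^\lambda\cup\{\bot\}$, initially $\bot$. Let $C$ exchange $\ket\bot$ with the uniform superposition of strings and fix their orthogonal complement. With the answer register in the Fourier basis, a query acts on the addressed cell as $C\Delta C$, where $\Delta$ is a diagonal unitary. If $P_S$ projects onto a set $S$ of strings, then
\begin{equation}\label{eq:comp}
\|(C-\mathbb{I})P_S\|\le\sqrt{2|S|/2^\lambda}.
\end{equation}

A test of whether a function value equals $z$ uses the projector $C\ket z\bra zC$. We replace it by the direct lookup $\ket z\bra z$, in $\Chk$, in $\Mint$, and in the final check of the trainer's output. By (\ref{eq:comp}), this changes the final state by $\mathcal{O}((Q+1)2^{-\lambda/2})$. Each call now modifies at most one cell, so at most $Q$ cells are nonempty.

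Call a database \emph{closed} if every nonempty cell $x$ of $M$ with level $t>1$ has some $w$ that passes the checks of $\Mint_t(x,w)$ by lookups. The empty database is closed. Consider a query to one cell, and fix all other cells. If the cell belongs to $M$, the query occurs only when the checks for that cell pass, and those checks involve other cells only. There are two cases.
\begin{itemize}
\item The database is closed when the cell holds $\bot$. Then it is closed for every value of the cell.
\item Another entry needs this cell. Then the database is closed only for values in a set $S$ of size at most $2Q$. Indeed, such a value is the field $a$ of a recorded header or a tag in a recorded input of $A$. By (\ref{eq:comp}), $\|(\mathbb{I}-P_S)C\Delta CP_S\|=\mathcal{O}(\sqrt{Q/2^\lambda})$.
\end{itemize}
So the final database is closed, up to amplitude $\mathcal{O}(Q^{3/2}2^{-\lambda/2})$.

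Measure the database, and suppose that it is closed and that the trainer has succeeded. Let $V_t$ be the set of keys in its nonempty $M$-cells of level $t$. Then $V_L$ is nonempty. For $t>1$ and each $vk\in V_t$, the database contains signatures on two distinct messages beginning with $vk$, under keys in $V_{t-1}$. If no key has signed two different messages, then $|V_{t-1}|\ge2|V_t|$. This gives $Q\ge2^{L-1}$, which is false for large $\lambda$.

Hence the database contains two signatures on different messages under one key. The simulator finds them with polynomially many verification queries. By the security of one-shot signatures, the trainer succeeds with negligible probability.\qed

\end{document}
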